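# BINARY OUTPUT CODES MATCH THE BEST LINEAR BOTTLENECK WITH LOGARITHMICALLY MANY EXTRA DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the bits of an output code are fitted by least squares through a shared low-rank representation, the code decides which feature subspace is kept. Recent work shows that this choice changes classification risk, and leaves open how good the best binary code can be. We answer that question in the same spherical affine model. For every problem with an even number $C$ of classes and every rank $r$, some balanced binary code trained at rank $r+\lceil\log_2C\rceil+1$ is at least as accurate as every classifier based on $r$ linear features. For weighted one-versus-one codes, one extra dimension suffices. With no extra dimension, some binary code retains a $1-O(\log r/r)$ fraction of the best possible improvement over guessing, uniformly in the number of classes, the input dimension, and the signal. These guarantees hold although binary codes cannot select arbitrary subspaces, and sometimes cannot attain the rank-$r$ optimum. Our main tool is a sharp comparison theorem: a centered Gaussian with covariance at most the identity and trace at most $k-\frac12$ is dominated in convex order by a standard Gaussian on a random subspace of dimension at most $k$. We also extend the coding guarantee to Gaussian classes at arbitrary separation, using ridge training.

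## 1 INTRODUCTION

A rank constraint forces a multiclass predictor to discard information. Squared-loss training discards the directions with the least target energy, and these need not be the directions that matter least for classification. An output code changes the targets, so it offers a way to correct this mismatch while keeping the training algorithm fixed.

Anonymous (2026) made both sides of the mismatch explicit. Training retains a leading eigenspace of a code-weighted signal matrix, whereas accuracy is governed by the Gaussian width of a projected polytope. They showed that codes with matching conventional summaries can have different risks. They also showed that one-hot training can retain an arbitrarily small fraction of the best rank-one improvement. Real-valued codes can select any informative subspace, but that construction need not have a binary realization (their Appendix I.4). This leaves the basic question of code design: *for every signal, is there a binary code whose least-squares representation competes with the best linear representation?*

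We show that there is. Our contributions are as follows.

**A sharp rounding theorem for Gaussian width.** Any matrix between $0$ and $I$ with trace at most $k-\frac12$ can be replaced by a projector of rank at most $k$ without losing width. The constant $\frac12$ is optimal (Theorem 1).

**Codes that match the optimal bottleneck.** Binary codes match the best rank-$r$ risk with $\lceil\log_2C\rceil+1$ extra dimensions, and one-versus-one codes do so with one (Theorem 3). If a relative loss $\epsilon$ is allowed, $O(\log(r/\epsilon))$ extra dimensions and code length linear in $C$ suffice (Theorem 4). The relative cost of using binary codes therefore vanishes as the rank grows, uniformly over all signals (Corollary 5). At a fixed rank it can be positive (Proposition 6).

**A guarantee beyond affine posteriors.** For Gaussian classes, a binary code with ridge training matches the best rank-$r$ projection to arbitrary accuracy at rank $r+O(\sqrt{r\log C}+\log C)$ (Theorem 7).

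### 1.1 Related work

**Output coding.** Classical analyses relate multiclass error to codeword separation and binary losses (Dietterich & Bakiri, 1995; Allwein et al., 2000). Crammer & Singer (2002) pass to real-valued codes because discrete design for fixed binary classifiers is intractable. These works have no shared rank constraint. We take the model and the risk identity from Anonymous (2026). We know of no earlier guarantee comparing a binary code with the best subspace.

**Discriminant analysis and convex relaxation.** Loog et al. (2001) reweight class pairs in Fisher's criterion to approximate classification accuracy. One-versus-one codes produce scatter matrices of that form, so Theorem 3 also shows how well such weights can do. Hamsici & Martinez (2008) find the optimal one-dimensional projection for Gaussian classes and approximate higher ranks recursively. Relaxing projectors to their convex hull is standard (Bian & Tao, 2011; McWhirter et al., 2018). Tantipongpipat et al. (2019) round this relaxation for $N$ criteria with $\lfloor\sqrt{2N+1/4}-3/2\rfloor$ extra dimensions. For all class pairs that overhead is $C-2$, which removes the bottleneck altogether.

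**Gaussian comparison.** Tropp (2012) compares Haar frames with Gaussian matrices by Jensen's inequality. Jourdain & Pagès (2024) give coupling criteria for a Gaussian mixture to dominate a Gaussian in convex order. We use a coupling of this kind. We also use the known representation of powers of an ellipsoid's radial function as averages over subspaces (Grinberg & Zhang, 1999; Milman, 2006). Our contribution is to obtain from these ingredients a sharp trace threshold valid for every covariance.

## 2 PROBLEM FORMULATION

**Model and codes.** Let $C$ be even, and let $A=[a_1,\dots,a_C]\in\mathbb R^{d\times C}$ be nonzero with $A\mathbf 1=0$ and $\sqrt d\max_c\|a_c\|\le1/C$. In the spherical affine model,
$$U\sim\mathrm{Unif}(\sqrt d\,\mathbb S^{d-1}),\qquad \Pr(Y=c\mid U)=1/C+a_c^\top U .$$
A *code* is a matrix $M\in\mathbb R^{C\times n}$ with $M^\top\mathbf 1=0$ and rank $C-1$. It is *binary* if its entries are $\pm1$, and *one-versus-one* if its columns have the form $e_i-e_j$. Columns may repeat, which weights their losses. A *balanced column* is a sign vector with zero sum.

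**Training and risk.** The learner minimizes $\mathbb E\|M^\top e_Y-\Theta^\top U\|^2$ subject to $\operatorname{rank}\Theta\le k$. For $F\succeq0$ and standard Gaussian $G$, define the width
$$\omega(F)=\mathbb E\max_c\langle F^{1/2}G,a_c\rangle .$$
We use three facts from Anonymous (2026, Proposition 1 and Theorem 2). Their proofs do not require binary entries.

1. Training retains the range of $P_{M,k}$, a leading rank-$k$ eigenprojector of $S_M=AMM^\top A^\top$. If $k\ge\operatorname{rank}A$, it attains the Bayes risk.
2. For an orthogonal projector $P$, the least error of any classifier based on $PU$ is
$$R(P)=1-1/C-\kappa_d\,\omega(P),\qquad \kappa_d=\sqrt d/\mathbb E\|G\| .\tag{1}$$
Linear decoding of the trained scores attains $R(M,k):=R(P_{M,k})$.
3. We have $\omega(P)=\omega(I)$ if and only if $PA=A$.

Let $R_r^*$ and $\omega_r^*$ be the optimal risk and width over projectors of rank at most $r$. Thus $R_r^*$ lower-bounds the risk of every method with $r$ linear features, including rank-constrained softmax. We set $P_{M,k}=I$ for $k\ge d$. Our guarantees hold however eigenvalue ties are resolved.

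**Contrasts and fractional projectors.** Write $\Delta_{ij}=a_i-a_j$, and for pair weights $v$ put
$$S(v)=\sum_{i<j}v_{ij}\Delta_{ij}\Delta_{ij}^\top .$$
By the Sudakov–Fernique inequality, $\omega(F)\ge\omega(F')$ whenever $\Delta_{ij}^\top F\Delta_{ij}\ge\Delta_{ij}^\top F'\Delta_{ij}$ for all pairs.

Let $\mathcal F_t=\{F:0\preceq F\preceq I,\ \operatorname{tr}F\le t\}$. A projector $Q$ is *compatible* with $F$ if
$$\ker(I-F)\subseteq\operatorname{range}Q\subseteq\operatorname{range}F .$$
Unmarked matrix norms are operator norms, and eigenvalues $\lambda_j$ are in decreasing order.

## 3 GEOMETRIC ANALYSIS

Rather than reproduce an optimal projector, we replace it by a fractional projector that a weighting of class pairs can select, and then round. We begin with the rounding.

**Theorem 1 (Rounding costs half a dimension).** *Let $k\ge1$ be an integer and $F\in\mathcal F_{k-1/2}$. There is a random projector $Q$ of rank at most $k$, compatible with $F$ and independent of $G$, such that*
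$$\mathbb E\,\phi(F^{1/2}G)\le\mathbb E\,\phi(QG)\qquad\text{for every convex }\phi:\mathbb R^d\to\mathbb R .$$
*In particular, some such $Q$ has $\omega(Q)\ge\omega(F)$. No constant smaller than $1/2$ works for all $k$ and $d$.*

*Proof.* See Appendix A. □

Compatibility matters because it lets the pair weights select the rounded projector. The next lemma also allows a fixed matrix $B$, which will account for the additional columns that a binary code needs.

**Lemma 2 (Selection by pair weights).** *Take at least two points $a_c$ with all $\|\Delta_{ij}\|\le1$. Let $B\succeq0$ have rank at most $h$, let $F_0\in\mathcal F_t$ satisfy $F_0B=B$, and let $0<\delta\le1/2$. There is $F\in\mathcal F_t$ with the following properties.*

*(i) For all $i<j$, $\ \Delta_{ij}^\top(F-F_0)\Delta_{ij}\ge\langle B,I-F\rangle-(t+2)\delta$.*

*(ii) For every $Q$ compatible with $F$, there are weights $v\ge0$ of total at most $3$ and a number $\sigma\in[\delta,2]$ such that $S=B+S(v)$ commutes with $Q$. Its eigenvalues on $\operatorname{range}Q$ are at least $\sigma$. At most $h$ of its eigenvalues on $\ker Q$ exceed $\sigma-\delta^3/4$.*

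*Proof.* See Appendix B. □

## 4 BINARY CODES CAN MATCH THE BEST FEATURE SUBSPACE

If a balanced column $m$ has $m_i=1$ and $m_j=-1$, its *swap* $m-2(e_i-e_j)$ is also balanced. The swap has signal $Am-2\Delta_{ij}$. Once the representation contains $Am$, the swap acts as a one-versus-one column. We force $Am$ into the representation by repeating $m$, and call $m$ an *anchor*.

Any nonempty set $J$ of classes of even size can be separated by $\lceil\log_2|J|\rceil$ anchors. Give half of $J$ distinct sign strings beginning with $+1$, give the other half their negatives, and fill in the remaining classes in any balanced way.

**Theorem 3 (Exact matching).** *For every signal $A$ and every $r\ge1$, there are a binary code $M$ and a one-versus-one code $M'$ with*
$$R\big(M,\ r+\lceil\log_2C\rceil+1\big)\le R_r^*,\qquad R(M',\,r+1)\le R_r^* .$$

*Proof.* See Appendix C. □

These codes have $O(C^2)$ distinct columns, but we do not bound their multiplicities. Allowing a small relative loss gives a length bound and removes $C$ from the rank overhead.

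**Theorem 4 (Overhead independent of the number of classes).** *For every $A$, $r\ge1$, and $0<\epsilon\le1/2$, there are a binary code $M$ of length at most $C\,(r/\epsilon)^{O(1)}$ and a rank $k\le r+O(\log(r/\epsilon))$ such that*
$$1-1/C-R(M,k)\ge(1-\epsilon)\,(1-1/C-R_r^*).$$
*All implied constants are absolute.*

*Proof.* See Appendix D. □

**Corollary 5 (No extra dimensions).** *For every $A$ and $r\ge2$, some binary code of length at most $Cr^{O(1)}$ satisfies*
$$\frac{1-1/C-R(M,r)}{1-1/C-R_r^*}\ \ge\ 1-O\!\left(\frac{\log r}{r}\right).$$

*Proof.* The ratio is nonnegative, so we may assume $r$ is large. Apply Theorem 4 with $\epsilon=1/r$ and a target rank $s=r-O(\log r)$ small enough that $k\le r$. Let $P$ be optimal at rank $r$. Theorem 1, applied to $F=\frac{s-1/2}{r}P$, gives $\omega_s^*\ge\sqrt{(s-1/2)/r}\;\omega_r^*$. Now use Equation (1). □

The next result shows that these guarantees cannot come from approximating arbitrary real-valued codes. It also shows that the binary overhead in Theorem 3 cannot be zero.

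**Proposition 6 (Limits of binary codes).**

*(a) For every even $C\ge4$ and $\eta>0$, there are a signal $A$ and a unit vector $u\in\operatorname{range}A$ such that $\|P_{M,k}u\|\le\eta$ for every binary code $M$ and every $k\le C-2$.*

*(b) There is a four-class signal with $\inf_MR(M,2)>R_2^*$, where $M$ ranges over binary codes of all lengths.*

*Proof.* See Appendix E. □

## 5 BEYOND AFFINE POSTERIORS

Let $Y$ be uniform and $X\mid Y=c\sim\mathcal N(\mu_c,I_d)$, with arbitrary means. A common positive definite within-class covariance reduces to this case by whitening. Put $A=[\mu_c-\bar\mu]_c/C$ and $\Sigma=\operatorname{Cov}(X)$.

With an intercept and ridge penalty $\lambda$, write $D_\lambda=(\Sigma+\lambda I)^{-1/2}$. Rank-$k$ coded regression retains the image under $D_\lambda$ of a leading $k$-dimensional eigenspace of $D_\lambda S_MD_\lambda$ (Anonymous, 2026, Appendix D). Let $R_{\mathcal N}(P)$ be the Bayes risk given $PX$.

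**Theorem 7 (Gaussian classes).** *For every rank-$r$ projector $P$ and $\epsilon>0$, there are a binary code and a rank $k\le r+O(\sqrt{r\log C}+\log C)$ such that, for all sufficiently large $\lambda$, the retained representation has Bayes risk at most $R_{\mathcal N}(P)+\epsilon$. The implied constant is absolute.*

*Proof.* See Appendix F. □

## 6 DISCUSSION AND CONCLUSION

In the spherical affine model, the choice of code can repair almost all of the mismatch between squared loss and classification error. Any advantage that another loss or decoder obtains from $r$ linear features is recovered by least squares on binary targets with logarithmically many more features.

These are existence results. The codes depend on the signal and on a comparison projector, and we do not claim an efficient algorithm for finding an optimal one. The exponent in our length bound is large, and the results do not cover the minimal length $C-1$. The worst-case overhead for exact matching lies between $1$ and $\lceil\log_2C\rceil+1$, and we do not know whether it is bounded. Theorem 7 uses a large ridge penalty and makes no claim about unregularized regression.

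## REFERENCES

E. Allwein, R. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 2000.

Anonymous. Output coding in multiclass classification under shared bottlenecks. Submitted to ICLR 2027, 2026.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.

W. Bian and D. Tao. Max-min distance analysis by using sequential SDP relaxation for dimension reduction. *IEEE TPAMI*, 2011.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

K. Crammer and Y. Singer. On the learnability and design of output codes for multiclass problems. *Machine Learning*, 2002.

C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

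Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

E. Grinberg and G. Zhang. Convolutions, transforms, and convex bodies. *Proc. London Math. Soc.*, 1999.

O. Hamsici and A. Martinez. Bayes optimality in linear discriminant analysis. *IEEE TPAMI*, 2008.

B. Jourdain and G. Pagès. Convex comparison of Gaussian mixtures. arXiv:2410.07958, 2024.

M. Loog, R. Duin, and R. Haeb-Umbach. Multiclass linear dimension reduction by weighted pairwise Fisher criteria. *IEEE TPAMI*, 2001.

C. McWhirter, D. Mixon, and S. Villar. SqueezeFit: Label-aware dimensionality reduction by semidefinite programming. arXiv:1812.02768, 2018.

E. Milman. Generalized intersection bodies. *J. Funct. Anal.*, 2006.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

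U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

J. Tropp. A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields*, 2012.

## GUIDE TO THE APPENDIX

Appendices A and B prove the two geometric tools. Appendices C and D construct the codes, Appendix E gives the obstructions, and Appendix F treats Gaussian classes.

Rescaling $A$ preserves the selected projectors and all ratios of widths. In Appendices C and D we therefore assume $\max_{ij}\|\Delta_{ij}\|=1$. Centering then gives $\|a_c\|\le1$, and projecting onto a longest contrast gives $\omega_r^*\ge1/\sqrt{2\pi}$.

## A PROOF OF THEOREM 1

Condition on the component of $G$ in $\ker(I-F)$, subtract the dimension of that space from $k$, and discard $\ker F$. It remains to treat
$$F=\operatorname{diag}(f_1,\dots,f_n),\qquad 0<f_a<1,\qquad \sum_af_a\le k-\tfrac12 .$$
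Here $n$ denotes the remaining dimension. Increasing a Gaussian covariance increases every convex expectation, by adding independent noise and applying Jensen's inequality. So $Q=I$ works if $k\ge n$. Assume $1\le k<n$.

### A.1 An exact mixture identity

Fix $\theta\in\mathbb R^n$ and let $\Omega=\operatorname{diag}(e^{\theta_a})$. For a Haar-distributed $k$-dimensional subspace $E$ and $\psi\ge0$, polar coordinates give
$$\mathbb E\int_E\psi=c\int_{\mathbb R^n}\psi(x)\|x\|^{k-n}\,dx .$$
Applying this to $\psi\circ\Omega^{-1/2}$ gives
$$\mathbb E\Big[J(E)\int_{\Omega^{-1/2}E}\psi\Big]=c'\int_{\mathbb R^n}\psi(x)\,(x^\top\Omega x)^{-(n-k)/2}\,dx,$$
where $J(E)$ is a positive bounded Jacobian.

Draw $E$ from Haar measure reweighted by $J$, and let $Q$ project onto $\Omega^{-1/2}E$. Including a factor $e^{-\|x\|^2/2}$ in $\psi$ shows that $QG$ has density proportional to
$$e^{-\|x\|^2/2}(x^\top\Omega x)^{-(n-k)/2}\ \propto\ \int_{\mathbb R}e^{(n-k)u/2}\,e^{-x^\top(I+e^u\Omega)x/2}\,du .$$
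The last step is the gamma integral. Hence
$$QG\ \overset d=\ \operatorname{diag}\big(\sqrt{z_a(u)}\big)\,G,\qquad z_a(u)=\frac1{1+e^{u+\theta_a}},\tag{2}$$
where $u$ is independent of $G$ and has density $\rho\propto e^{-V}$ with
$$V(u)=-\frac{n-k}2u+\frac12\sum_a\log(1+e^{u+\theta_a}).$$
This density decays exponentially at both ends because $1\le k<n$.

### A.2 The loss is less than one half

Differentiation gives
$$V'=\tfrac12\Big(k-\sum_az_a\Big),\qquad V''=\tfrac12\sum_az_a(1-z_a)>0,\qquad(\sqrt{z_a})'=-\tfrac12\sqrt{z_a}\,(1-z_a).$$
Since $\mathbb EV'=0$, we have $\sum_a\mathbb Ez_a=k$. The inequality $\operatorname{Var}g\le\mathbb E[(g')^2/V'']$ of Brascamp & Lieb (1976) yields
$$\sum_a\operatorname{Var}\sqrt{z_a}\le\frac12\,\mathbb E\,\frac{\sum_az_a(1-z_a)^2}{\sum_az_a(1-z_a)}<\frac12 .$$
Put $s_a(\theta)=(\mathbb E\sqrt{z_a})^2$. For every $\theta$, we have shown that
$$\sum_as_a(\theta)>k-\tfrac12\ge\sum_af_a .\tag{3}$$
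Jensen's inequality over $u$ in Equation (2) gives $\mathbb E\phi(QG)\ge\mathbb E\phi(\operatorname{diag}(\sqrt{s_a})G)$. It therefore suffices to find $\theta$ with $s_a(\theta)\ge f_a$ for all $a$.

### A.3 Choosing the ellipsoid

Choose $T$ so large that $\eta=e^{-T/4}+8/T$ satisfies $\eta<f_a<(1-\eta)^2$ for all $a$. Consider the map that sends each $\theta_a$ to $\theta_a+s_a(\theta)-f_a$, truncated to $[0,T]$. It is continuous on $[0,T]^n$, so it has a fixed point by Brouwer's theorem.

At this fixed point, $s_a>f_a$ forces $\theta_a=T$, and $s_a<f_a$ forces $\theta_a=0$. By Equation (3), some index $b$ has $s_b>f_b$ and $\theta_b=T$. Suppose that some index $a$ has $s_a<f_a$ and $\theta_a=0$. There are two cases.

*Case $V'(-T/2)\ge0$.* The density $\rho$ is nonincreasing on $[-T/2,\infty)$, so $\rho(-T/4)\le4/T$. All the functions $z_c$ decrease. Thus, for $u\ge-T/2$,
$$2V'(u)\ge z_a(-T/2)-z_a(u),\qquad\text{and so}\qquad 1-z_a(u)\le e^{-T/2}+2V'(u).$$
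For $u\le-T/4$ we have $1-z_a(u)\le e^{-T/4}$. Using $V'\rho=-\rho'$, we obtain
$$\mathbb E(1-z_a)\le e^{-T/4}+2\rho(-T/4)\le\eta .$$
Then $s_a\ge(\mathbb Ez_a)^2\ge(1-\eta)^2>f_a$, a contradiction.

*Case $V'(-T/2)\le0$.* Symmetrically, $\rho(-3T/4)\le4/T$, and $z_b(u)\le e^{-T/2}-2V'(u)$ for $u\le-T/2$. Also $z_b(u)\le e^{-T/4}$ for $u\ge-3T/4$. Hence $s_b\le\mathbb Ez_b\le\eta<f_b$, again a contradiction.

Thus $s_a\ge f_a$ for all $a$, which proves the comparison.

### A.4 Sharpness

Take $\phi(x)=\|x\|$ and $F=(t/n)I_n$. As $n\to\infty$, $\mathbb E\phi(F^{1/2}G)\to\sqrt t$. Every random projector of rank at most $k$ has $\mathbb E\|QG\|\le\mathbb E\chi_k$, and $(\mathbb E\chi_k)^2=k-\frac12+O(1/k)$. For any $c<1/2$, the comparison therefore fails at $t=k-c$ when $k$ and then $n$ are large. □

## B PROOF OF LEMMA 2

**An equilibrium.** For a probability distribution $u$ on pairs, define
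$$p_i=\sum_{j\ne i}u_{ij},\qquad \tilde u_{ij}=u_{ij}+\delta p_ip_j,\qquad S_0=B+S(\tilde u).$$
Then $\sum_ip_i=2$ and $\sum_{i<j}p_ip_j\le2$. By Kakutani's theorem there is a pair $(u,F)$ such that:

- $F$ maximizes $\langle S_0-\delta I,F\rangle$ over $\mathcal F_t$;
- $u$ minimizes $\langle S(u),F-F_0\rangle$ over distributions on pairs.

The theorem applies because each objective is jointly continuous and is linear in the variable being optimized. Comparing $F$ with $F_0$ gives
$$\min_{i<j}\Delta_{ij}^\top(F-F_0)\Delta_{ij}=\langle S(u),F-F_0\rangle\ge\langle B,F_0-F\rangle-2\delta-t\delta .$$
Since $F_0B=B$, this proves (i).

**The spectral threshold.** Let $\sigma=\max\{\delta,\lambda_{\lfloor t\rfloor+1}(S_0)\}$, with eigenvalues beyond the dimension set to zero. We have $\operatorname{rank}B\le t$ and $\|S(\tilde u)\|\le2$, so $\sigma\le2$. For $F'\in\mathcal F_t$,
$$\langle S_0-\delta I,F'\rangle=\langle S_0-\sigma I,F'\rangle+(\sigma-\delta)\operatorname{tr}F'\le\operatorname{tr}(S_0-\sigma I)_++(\sigma-\delta)t .$$
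This bound is attainable. Indeed, at most $t$ eigenvalues exceed $\sigma$, and if $\sigma>\delta$, more than $t$ are at least $\sigma$.

The maximizer $F$ must therefore be the identity on eigenspaces above $\sigma$ and zero on those below $\sigma$. The same is true of every compatible $Q$. In particular, $Q$ commutes with $S_0$.

**Opening a gap.** Let $Z$ project onto $(\operatorname{range}Q+\operatorname{range}B)^\perp$, and set
$$S=S_0-\tfrac\delta4S_0ZS_0 .$$
The correction is symmetric and vanishes on $\operatorname{range}Q$. So $S$ commutes with $Q$ and is at least $\sigma$ on its range.

On $\ker Q$, the matrix $S$ differs from $S_0-\frac\delta4S_0^2$ by a matrix of rank at most $h$. The function $x-\frac\delta4x^2$ increases on $[0,2]$. Hence all but at most $h$ eigenvalues of $S$ on $\ker Q$ are at most $\sigma-\frac\delta4\sigma^2\le\sigma-\delta^3/4$.

**The weights remain nonnegative.** Write $S(\tilde u)=ALA^\top$, where $L=\sum_{i<j}\tilde u_{ij}(e_i-e_j)(e_i-e_j)^\top$. Since $BZ=0$,
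$$S_0ZS_0=ANA^\top,\qquad N=LA^\top ZAL .$$
The symmetric matrix $N$ has zero row sums, so $N=-\sum_{i<j}N_{ij}(e_i-e_j)(e_i-e_j)^\top$. Therefore $S=B+S(v)$ with $v_{ij}=\tilde u_{ij}+\frac\delta4N_{ij}$.

Finally, $\|ALe_i\|\le\sum_{j\ne i}\tilde u_{ij}\le2p_i$, which gives $|N_{ij}|\le4p_ip_j$. Thus
$$u_{ij}\le v_{ij}\le u_{ij}+2\delta p_ip_j .$$
The weights are nonnegative, and their total is at most $1+4\delta\le3$. □

## C PROOF OF THEOREM 3

For binary codes, fix $\lceil\log_2C\rceil$ anchors $m_l$ separating all classes, and let $E=\operatorname{span}\{Am_l\}$. For one-versus-one codes, let $E=\{0\}$. Let $P_0$ project onto $E$.

**Lemma 8 (Realization by codes).** *Let $F_0\in\mathcal F_t$ be supported on $E^\perp$, and let $\xi>0$. There is $F\in\mathcal F_t$, supported on $E^\perp$, with $\Delta_{ij}^\top(F-F_0)\Delta_{ij}\ge-\xi$ for all pairs and with the following property. For every $Q$ compatible with $F$, the projector $P_0+Q$ is a limit of uniquely determined projectors $P_{M,k'}$, where $k'=\operatorname{rank}(P_0+Q)$ and the codes $M$ have the chosen type.*

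*Proof.* Apply Lemma 2 in $E^\perp$ to the points $(I-P_0)a_c$, with $B=0$ and $\delta$ small. Then $Q$ is a leading eigenprojector, with a gap, of the compression of $S(v)$ to $E^\perp$. Approximate $v$ by positive rationals and rescale these to integers $n_{ij}$. The new leading projector $Q'$ still has a gap and is as close to $Q$ as we wish. In the one-versus-one case, take $n_{ij}$ copies of $e_i-e_j$.

In the binary case, choose for each pair an anchor separating it, and take $n_{ij}$ copies of the corresponding swap. Add $N$ copies of each anchor. All columns are balanced, and their span contains every $e_i-e_j$, so they form a code.

We have $S_M=NB'+S_1$, where $B'\succeq0$ has range $E$. The compression $\bar S$ of $S_1$ to $E^\perp$ equals that of $4S(n)$. Block inversion gives
$$(I+S_M)^{-1}\longrightarrow 0_E\oplus(I+\bar S)^{-1}\qquad(N\to\infty).$$
The $k'$ smallest eigenvalues of the limit are separated from the others, and their projector is $P_0+Q'$. Hence $P_{M,k'}$ is eventually unique and converges to $P_0+Q'$. □

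We now prove the theorem at rank $k=r+\dim E+1$. We may assume $\operatorname{rank}A>k$.

Let $P$ be optimal at rank $r$, and let $P_1$ project onto $E+\operatorname{range}P$. Then $P_1A\ne A$. Set
$$F_0=(P_1-P_0)+\tfrac1{2d}(I-P_1)\in\mathcal F_{r+1/2}.$$
Apply the third fact of Section 2 to the signal $(P_0+F_0)^{1/2}A$ and the projector $P_1$. It gives
$$\omega(P_0+F_0)>\omega(P_1)\ge\omega_r^* .$$

Apply Lemma 8 with $\xi\to0$. Every limit point of the resulting matrices $F$ dominates $F_0$ on all contrasts. By compactness, continuity, and Sudakov–Fernique, we can fix $\xi$ so that $\omega(P_0+F)>\omega_r^*$.

Since $\operatorname{tr}(P_0+F)\le k-\frac12$, Theorem 1 gives $Q$ compatible with $F$ such that
$$k'=\operatorname{rank}(P_0+Q)\le k,\qquad\omega(P_0+Q)>\omega_r^* .$$
Lemma 8 then gives a code with unique $P_{M,k'}$ and $\omega(P_{M,k'})>\omega_r^*$. Every leading eigenspace of larger dimension contains this one. Equation (1) completes the proof. □

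## D PROOF OF THEOREM 4

Only polynomially many pairs will need to be separated by anchors. The difficulty is that those pairs depend on the anchors. We resolve this with a dichotomy: either the anchor signals are so large that we can edit the anchors afterwards, or only polynomially many classes matter.

Let $q=\lceil c_0r/\epsilon\rceil$ for a large absolute constant $c_0$. The constants in the estimates below do not depend on $c_0$. Put
$$\delta=q^{-4},\quad\zeta=q^{-14},\quad T=\zeta^{-2},\quad\Gamma=q^{43},\quad h_0=\lceil\log_2(6T)\rceil .$$

### D.1 Choosing anchors

Choose $j\in\{0,\dots,h_0\}$ and balanced columns $m_1,\dots,m_j$ to maximize $\Gamma^{-j}\operatorname{vol}(Am_1,\dots,Am_j)$. Here $\operatorname{vol}$ is the volume of the spanned parallelepiped, and the empty volume is one. Let $W=[Am_1,\dots,Am_j]$, and let $\Pi$ project onto its range.

By maximality, each column of $W$ is at distance at least $\Gamma$ from the span of the others. The row norms of the pseudoinverse $W^\dagger$ are the reciprocals of these distances, so
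$$\|W^\dagger\|\le\sqrt{h_0}/\Gamma .\tag{4}$$

*Case I: $j=h_0$.* Use these columns as anchors, and let $J$ contain all classes.

*Case II: $j<h_0$.* Maximality gives $\|(I-\Pi)Am\|\le\Gamma$ for every balanced $m$. A uniformly random balanced column satisfies $\mathbb E[Amm^\top A^\top]=\frac C{C-1}AA^\top$. Hence
$$\sum_c\|(I-\Pi)a_c\|^2\le\Gamma^2 .$$
Call $c$ *large* if $\|(I-\Pi)a_c\|>q^{-3}$. Choose an even-sized set $J$ of at most $\Gamma^2q^6+2$ classes that contains all large classes and, if one exists, a class $c_*$ that is not large. Add to $m_1,\dots,m_j$ a family of $\lceil\log_2|J|\rceil$ anchors separating $J$.

In both cases the number of anchors is $h=O(\log q)$.

### D.2 A selectable projector with nearly optimal width

Let $P$ be optimal at rank $r$, and put $B=T\sum_{l\le h}(Am_l)(Am_l)^\top$. Let $F_0$ project onto $\operatorname{range}P+\operatorname{range}B$. Apply Lemma 2 to the classes in $J$, with $t=r+h\le q-2$. Part (i) gives
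$$\langle B,I-F\rangle\le2,\qquad \Delta^\top(F-F_0)\Delta\ge-q^{-3}$$
for every contrast $\Delta$ within $J$.

In Case II we must extend the second bound to all classes. Equation (4) implies $B\succeq\Gamma^2\Pi$, so
$$\|(F-F_0)\Pi\|^2=\|(I-F)\Pi\|^2\le\langle\Pi,I-F\rangle\le2/\Gamma^2 .$$
Given any contrast $\Delta$, replace its endpoints outside $J$ by $c_*$. The result $\Delta'$ is zero or a contrast within $J$, and $\|(I-\Pi)(\Delta-\Delta')\|\le4q^{-3}$. The two quadratic forms differ by
$$(\Delta+\Delta')^\top(F-F_0)(\Delta-\Delta')=O(q^{-3}).$$
In both cases, therefore, every contrast satisfies $\Delta^\top F\Delta\ge\|P\Delta\|^2-O(q^{-3})$.

Take a maximal $1/q$-separated subset of the points $Pa_c$. Its Gaussian width is at least $\omega_r^*-\sqrt r/q$. Contrasts within this subset satisfy $\Delta^\top F\Delta\ge(1-O(1/q))\|P\Delta\|^2$. Sudakov–Fernique and Theorem 1 now give a compatible $Q$ with
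$$\operatorname{rank}Q\le r+h+1,\qquad\omega(Q)\ge\omega(F)\ge\big(1-O(\sqrt r/q)\big)\,\omega_r^* .\tag{5}$$
Fix $S=B+S(v)$ and $\sigma$ from Lemma 2(ii).

### D.3 Sampling pairs and editing anchors

We use Maurey's sampling argument (Pisier, 1981). Make $3T$ independent draws. Each returns the pair $ij$ with probability $v_{ij}/3$, and returns nothing with the remaining probability. Let $\hat v$ be the counts divided by $T$. Then $\mathbb E\|S(\hat v)-S(v)\|_F^2\le3/T$. Fix an outcome with $\|S(\hat v)-S(v)\|\le2\zeta$.

In Case II, the anchors already separate all sampled pairs. Set $\Lambda=I$.

In Case I, the sampled pairs involve at most $6T\le2^{h_0}$ classes. Overwrite the anchor entries of these classes with distinct sign strings. Restore the balance of each anchor by flipping at most $6T$ other entries. There are enough such entries because $C\ge\|Am_1\|\ge\Gamma\ge24T$.

The new anchor signals $W'$ satisfy $\|W'-W\|\le24T\sqrt{h_0}$. By Equation (4),
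$$W'=\Lambda W,\qquad\Lambda=I+(W'-W)W^\dagger,\qquad\|\Lambda-I\|\le24Th_0/\Gamma\le\zeta .$$

In both cases the final anchors $m_l'$ separate every sampled pair, and
$$B':=T\sum_l(Am_l')(Am_l')^\top=\Lambda B\Lambda^\top .$$

### D.4 The code and its selected subspace

Form $M$ from three groups of columns:

- $4CT^2$ copies of each final anchor;
- for each draw that returned a pair, $C$ copies of a swap for that pair;
- one swap of $m_1'$ for each edge of a spanning tree of the complete bipartite graph between its positive and negative classes.

The last group, together with $m_1'$, ensures rank $C-1$. The length is $O(Cq^{57})$. Orienting contrasts appropriately, we have
$$\tilde S:=\frac{S_M}{4CT}=B'+\sum_eu_e\big(\Delta_e-\tfrac12Am'_{l(e)}\big)\big(\Delta_e-\tfrac12Am'_{l(e)}\big)^\top .$$
Here $u_e=1/T$ for a draw, $u_e=1/(CT)$ for a tree edge, and $l(e)$ indexes the anchor used.

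Put $S_1=B'+\sum_eu_e\Delta_e\Delta_e^\top$. Since $\sum_eu_e\le4$, every $x$ satisfies
$$\sum_eu_e\langle x,\tfrac12Am'_{l(e)}\rangle^2\le\zeta^2\,x^\top B'x .$$
Cauchy–Schwarz and the bounds of Section D.3 give
$$(1-2\zeta)S_1\preceq\tilde S\preceq(1+2\zeta)S_1,\qquad\|S_1-\Lambda S\Lambda^\top\|=O(\zeta).$$

These matrices may have very large norm, so we compare their resolvents $\mathcal R(X)=(I+X)^{-1}$ in three steps.

1. Inversion reverses the semidefinite order, so $\|\mathcal R(\tilde S)-\mathcal R(S_1)\|=O(\zeta)$.
2. The resolvent identity gives $\|\mathcal R(S_1)-\mathcal R(\Lambda S\Lambda^\top)\|=O(\zeta)$.
3. The identity $\mathcal R(\Lambda S\Lambda^\top)=\Lambda^{-\top}\big((\Lambda^\top\Lambda)^{-1}+S\big)^{-1}\Lambda^{-1}$ shows that this matrix is within $O(\zeta)$ of $\mathcal R(S)$.

Thus $\|\mathcal R(\tilde S)-\mathcal R(S)\|=O(\zeta)$.

Let $k=r+2h+1$. We may assume $k<d$. On its invariant subspace $\operatorname{range}Q$, the matrix $\mathcal R(S)$ is at most $(1+\sigma)^{-1}$. Lemma 2 gives $\lambda_{k+1}(S)\le\sigma-\delta^3/4$. By Weyl's inequality, on its invariant subspace $\ker P_{M,k}$ the matrix $\mathcal R(\tilde S)$ is at least
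$$(1+\sigma)^{-1}+\delta^3/36-O(\zeta).$$
The $\sin\Theta$ theorem (Davis & Kahan, 1970) bounds the overlap of these two subspaces by the perturbation divided by the spectral separation:
$$\|(I-P_{M,k})Q\|=O(\zeta/\delta^3)=O(q^{-2}).$$

A further projection cannot increase width. Using $\|a_c\|\le1$ and $\operatorname{rank}Q\le q$, we conclude that
$$\omega(P_{M,k})\ge\mathbb E\max_c\langle G,QP_{M,k}a_c\rangle\ge\omega(Q)-\mathbb E\|(I-P_{M,k})QG\|\ge\omega(Q)-O(q^{-3/2}).$$
With Equation (5) and $\omega_r^*\ge1/\sqrt{2\pi}$, this gives $\omega(P_{M,k})\ge(1-\epsilon)\omega_r^*$ when $c_0$ is large. Equation (1) completes the proof. □

## E PROOF OF PROPOSITION 6

In both examples, multiplying $A$ by a small constant makes the posterior valid. Inverses are taken on $\mathbf 1^\perp$, and $K=MM^\top$.

### E.1 A direction that every binary code misses

Identify the feature space with $\mathbf 1^\perp$. Let $\mathcal Z$ be the finite set of unit normals to hyperplanes of $\mathbf 1^\perp$ spanned by balanced columns. We use a Cauchy–Binet argument familiar from weighted least squares (Ben-Tal & Teboulle, 1990):
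$$(\det K)\,x^\top K^{-1}x=\det(K+xx^\top)-\det K=\sum_{|I|=C-2}\det[M_I,x]^2 .$$
Thus $K^{-1}$ is a nonnegative combination of the matrices $zz^\top$ with $z\in\mathcal Z$.

Choose a unit vector $u$ orthogonal to no member of $\mathcal Z$. Let $A$ act on $\mathbf 1^\perp$ as $I-(1-\tau)uu^\top$. As $\tau\downarrow0$, the direction of each $A^{-1}z$ tends to $\pm u$. Hence
$$S_M^{-1}/\operatorname{tr}S_M^{-1}\to uu^\top$$
uniformly over binary codes. For small $\tau$, the least eigenvalue of every $S_M$ is simple and has a unit eigenvector within $\eta$ of $u$. Training at rank at most $C-2$ discards that eigenvector. □

### E.2 A positive gap at the same rank

Take the four points
$$(0,10,0),\quad(12,15,0),\quad(48,0,0),\quad(0,0,\tau),$$
and center them to form $A$. At $\tau=0$ they are the vertices, in order, of a convex quadrilateral with side lengths $13,39,48,10$. Their affine dependence is $z_0=(6,-4,1,-3)^\top$.

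Let $\nu$ be the unit normal of an optimal plane. At $\tau=0$ the optimal plane is unique, by the third fact of Section 2. So, up to sign, $\nu\to e_3$ as $\tau\downarrow0$.

By Cauchy's formula, planar width is proportional to perimeter. Near this limit the projected perimeter is $\sum_e\ell_e$, where $e$ ranges over the four sides and $\ell_e=(\|\Delta_e\|^2-\langle\nu,\Delta_e\rangle^2)^{1/2}$. Stationarity on the unit sphere gives
$$AL_\tau A^\top\nu=\mu\nu,\qquad\mu>0,$$
where $L_\tau$ is the Laplacian of the four-cycle with weights $1/\ell_e$.

Put $y=A^\top\nu$ and $z=A^{-1}\nu$, so that $y=\mu L_\tau^{-1}z$. As $\tau\downarrow0$, the vector $\tau z$ converges to a nonzero multiple of $z_0$. Direct multiplication gives
$$L_0\,(25,-14,12,0)^\top=\tfrac{11}{12}z_0 .$$
For $m=(1,1,-1,-1)^\top$, it follows that $\langle m,z_0\rangle=4$ and $\langle m,L_0^{-1}z_0\rangle=-12/11$. For small $\tau$, every optimal normal therefore satisfies
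$$\langle m,A^\top\nu\rangle\,\langle m,A^{-1}\nu\rangle<0 .\tag{6}$$

For $C=4$, the balanced columns are three orthogonal vectors and their negatives. So $m$ is an eigenvector of every $K$. The normal discarded by a code satisfies $KA^\top\nu=\mu'A^{-1}\nu$ with $\mu'>0$, which makes the product in Equation (6) nonnegative. The unit vectors with nonnegative product form a compact set that contains no optimal normal. This proves the strict gap. □

## F PROOF OF THEOREM 7

Gaussian Bayes accuracy is not a width, so we replace Theorem 1 by a rounding that preserves every contrast.

**Lemma 9 (Rounding without shrinking a contrast).** *For $F\in\mathcal F_t$ and any $\binom C2$ vectors $x$, there is a compatible projector $Q$ of rank at most $t+O(\sqrt{t\log C}+\log C)$ with $x^\top Qx\ge x^\top Fx$ for all of them.*

*Proof.* After splitting off the eigenvalues zero and one, we may assume $0\prec F\prec I$. Put $\Omega=F(I-F)^{-1}$. Let $Q$ project onto the range of $\Omega^{1/2}Z$, where $Z$ has $k$ independent standard Gaussian columns.

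Fix $x\ne0$, and put $b=x^\top(I-F)x$. Define
$$\mathcal K=\Big\{\Omega^{1/2}v/\|\Omega^{1/2}v\|:\ \langle x,v\rangle=b,\ \|v\|^2\le b\Big\}.$$
If $x^\top Qx<x^\top Fx$, then $v=b(I-Q)x/\|(I-Q)x\|^2$ produces a point of $\mathcal K\cap\ker Z^\top$.

We bound the Gaussian width of $\mathcal K$. Let $v_0=(I-F)x$. Since $(I-F)^{-1}=I+\Omega$, every admissible $v$ satisfies
$$\|(I-F)^{-1/2}(v-v_0)\|^2=\|v\|^2+\|\Omega^{1/2}v\|^2-b\le\|\Omega^{1/2}v\|^2 .$$
Each $z\in\mathcal K$ therefore has the form $\alpha z_0+F^{1/2}y$, where $\|y\|\le1$ and $z_0$ is the unit vector along $\Omega^{1/2}v_0$. Equivalently,
$$z=\langle z,z_0\rangle z_0+(I-z_0z_0^\top)F^{1/2}y .$$
It follows that $w(\mathcal K):=\mathbb E\max_{z\in\mathcal K}\langle G,z\rangle\le1+\sqrt t$.

The inequality of Gordon (1988), valid for closed subsets of the sphere, gives
$$\mathbb E\min_{z\in\mathcal K}\|Z^\top z\|\ge\mathbb E\chi_k-w(\mathcal K)\ge\sqrt{k-1}-1-\sqrt t .$$
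Take $k=1+\lceil(\sqrt t+1+2\sqrt{\log C})^2\rceil$. The minimum is a 1-Lipschitz function of $Z$. By Gaussian concentration, it vanishes with probability at most $C^{-2}$. A union bound over the vectors $x$ finishes the proof. □

We now prove the theorem. With $\varphi$ the standard Gaussian density on $\mathbb R^d$,
$$1-R_{\mathcal N}(P)=\frac1C\int\max_c\varphi(x-P\mu_c)\,dx .$$
This integral is continuous in $P$. It does not decrease when all pairwise distances between the centers weakly increase (Mourtada, 2023, Theorem 4.1). By compactness of the set of projectors, there is $\xi>0$ such that every projector $P'$ satisfying
$$\|P'\Delta_{ij}\|^2\ge\|P\Delta_{ij}\|^2-\xi\qquad\text{for all pairs}$$
has $R_{\mathcal N}(P')\le R_{\mathcal N}(P)+\epsilon/2$.

Use the binary anchors and the projectors $P_0,P_1$ of Appendix C, formed for the given $P$. Apply Lemma 8 with $F_0=P_1-P_0\in\mathcal F_r$, and round the resulting $F$ by Lemma 9. Then $P'=P_0+Q$ satisfies the displayed inequalities and has rank $k\le r+O(\sqrt{r\log C}+\log C)$.

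Lemma 8 gives a binary code whose projector $P_{M,k}$ is unique and has risk strictly below $R_{\mathcal N}(P)+\epsilon$. Finally, $\sqrt\lambda D_\lambda\to I$ as $\lambda\to\infty$. The subspace retained by ridge training therefore converges to $\operatorname{range}P_{M,k}$, and continuity of the risk proves the claim. □
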